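# The Price of Determinism in Bandits with Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic bandit problem, deterministic policies are commonly regarded as no weaker than randomized ones. Kirschner and Krause (2018) proposed a randomized and a deterministic version of Information Directed Sampling (IDS) for heteroscedastic subgaussian noise, and asked what randomization can gain. We study this question for all policies at once. We construct linear bandits in dimension $d$ on which a randomized policy has regret $O(r\log T)$, while every deterministic policy has regret $\Omega(\min\{r\sqrt d,d,T\})$. In particular, the regret can be logarithmic with randomization and linear without it. We prove that no problem has a larger gap, up to factors polylogarithmic in the number of actions, the horizon and the signal-to-noise ratio. When each action has a fixed noise distribution, we also characterize the deterministic minimax regret of every individual problem: up to such factors, it is the randomized minimax regret plus an explicit certificate value. Finally, our lower bound limits every IDS guarantee obtained from policy-independent confidence bounds, whether or not the policy randomizes.

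## 1 Introduction

In a bandit problem with heteroscedastic noise, each action $x$ has its own subgaussian noise bound $\rho(x)$. A poor but quiet action can then be worth playing for the information it gives. Kirschner and Krause (2018) address this trade-off with a frequentist version of IDS, which minimizes a regret-information ratio over distributions on actions. They also define a deterministic variant, DIDS, which minimizes the ratio over single actions. They leave the benefit of randomization open, and conjecture that IDS beats DIDS for some settings and information functions.

The information function is a free choice, and every deterministic policy is DIDS for a suitable one. A failure of DIDS with one information function might therefore be repaired by another. To find the limits of the approach, one has to compare the best deterministic policy with the best randomized policy.

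There are reasons to expect no difference. The reward function is fixed in advance, and a deterministic policy can use the observation noise as a coin. However, $\rho$ is only an upper bound, so the noise need not supply any randomness. Repeated identical observations do not reveal the mean exactly either, because a rare outcome may balance a small offset. We show that these two effects determine when randomization helps, and we find the largest amount by which it can.

### 1.1 Related Work

IDS is due to Russo and Van Roy (2014). Its frequentist version was extended to linear partial monitoring by Kirschner, Lattimore and Krause (2020, 2023). Their 2020 analysis applies to DIDS in locally observable games and mixes two actions in globally observable ones. These results concern particular information functions.

Separations between deterministic and randomized learners are known for noise-free bandits with general function classes (Hanneke and Yang, 2023) and for online classification with bandit feedback (Filmus et al., 2024). For linear bandits, the closest result is by Liu et al. (2024), who find a factor $\sqrt d$ in the regret caused by adversarial corruptions. Their gap disappears when the corruption budget is zero. In our setting every observation has the correct mean.

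In noise-free numerical problems, the advantage of randomization is classical. Our two examples adapt Monte Carlo integration (Bakhvalov, 1959) and randomized uniform approximation (Mathé, 1991). Krieg, Novak and Ullrich (2024) bound the largest gain in approximation error from exact measurements. In a bandit, measurements are noisy and their cost depends on the unknown function. We are not aware of an earlier sharp bound on the gain in regret, or of a characterization for individual problems.

Our certificates are related to optimal recovery (Donoho, 1994) and to experimental designs weighted by regret (Lattimore and Szepesvári, 2017; Wagenmaker et al., 2021). Lemma 10 is a two-point argument of the kind used for the decision-estimation coefficient (Foster et al., 2021; Chen et al., 2024), which concerns randomized policies. Replacing randomization by atomless observations goes back to Dvoretzky, Wald and Wolfowitz (1951). We also use the coin of von Neumann (1951), in a block form like that of Hoeffding and Simons (1970), and the seed reduction of Newman (1991).

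### 1.2 Contributions

- In Section 3 we define a certificate value $C_1$. For every action set and noise function, under stationary noise, the deterministic minimax regret equals the randomized one plus $C_1$, up to logarithmic factors (Theorem 1).
- In Section 4 we construct problems with randomized regret $O(r\log T)$ and deterministic regret $\Omega(\min\{r\sqrt d,d,T\})$ (Theorem 4).
- In Section 5 we prove a matching upper bound for all problems, under the full noise model of Kirschner and Krause (Theorem 5).
- In Section 6 we show that no information function closes the gap for DIDS, or for guarantees on IDS that come from the usual confidence bounds (Corollary 6).

## 2 Problem Statement

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal X$ consist of $K\ge2$ actions in $\mathbb B$ that span $\mathbb R^d$. A vector may occur several times with different noise bounds. This covers kernel bandits on a finite domain, with $d$ the rank of the kernel matrix. The policy knows $\mathcal X$, the horizon $T\ge2$ and the function $\rho:\mathcal X\to(0,\infty)$.

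In round $t$ the policy chooses $x_t$ and observes $y_t=\langle x_t,\theta\rangle+\xi_t$. The parameter $\theta\in\mathbb B$ is unknown, and given the history $\mathcal F_{t-1}$ the noise satisfies
$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1},x_t]\le e^{\lambda^2\rho(x_t)^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$
We call the noise *stationary* if, in addition, each action has a fixed unknown noise distribution and all draws are independent. For any $\theta\in\mathbb R^d$ the gaps are $\Delta_\theta(x)=\max_{z\in\mathcal X}\langle z-x,\theta\rangle$. The regret is $\sum_{t\le T}\Delta_\theta(x_t)$.

A policy is *deterministic* if $x_t$ is a function of the history. Let $R^{\rm det}$ and $R^{\rm ran}$ be the minimax expected regret of deterministic and of arbitrary policies, with the worst case taken over $\theta\in\mathbb B$ and all noise satisfying (1). A subscript "st" restricts the noise to be stationary. Let $G$ be one plus the minimax regret when the noise is exactly $\mathcal N(0,\rho(x_t)^2)$. Then
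$$G-1\le R^{\rm ran}_{\rm st}\le R^{\rm ran},\qquad R^{\rm det}_{\rm st}\le R^{\rm det}.$$

Write $M_x=xx^\top/\rho(x)^2$ and, for a sequence of actions $a=(a_1,\dots,a_n)$, write $W(a)=I+\sum_tM_{a_t}$. The signal-to-noise ratio and the maximum information gain are
$$\kappa=\max\Big\{1,\max_x\frac{\|x\|}{\rho(x)}\Big\},\qquad \gamma_T=\max_{a\in\mathcal X^T}\log\det W(a)\le d\log(1+T\kappa^2).$$
We put $L=\log(KT\kappa)$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides fixed powers of $L$.

**Example 1 (A quiet basis).** Kirschner and Krause observe that $d$ nearly noiseless basis vectors solve a linear bandit in $d$ rounds. Suppose there is only time to play half of them. Let $d=2T$ be a power of two, and let $h_1,\dots,h_d$ be an orthonormal basis with entries $\pm d^{-1/2}$. The actions are $\pm e_i$ with $\rho=1$, and $h_j/T$ with $\rho=1/(T\sqrt d)$.

Run a deterministic policy on observations that are all zero. Let $P$ project onto the orthogonal complement of its $T$ actions. Since $\operatorname{tr}P\ge d/2$, some $P_{ii}\ge1/2$. With $\theta=Pe_i/\|Pe_i\|$ and no noise, the policy sees the same zeros and has regret at least $T/\sqrt2$.

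If instead $j$ is drawn uniformly, then $dTy\,h_j$ is unbiased for $\theta$, and each coordinate has variance at most $2$. A median of means (Lemma 13) estimates all coordinates to accuracy $T^{-1/3}$ from $\tilde O(T^{2/3})$ samples. Committing to the best estimated action among the $\pm e_i$ gives regret $\tilde O(T^{2/3})$.

## 3 Certificates and the Regret of Deterministic Policies

For a sequence $a\in\mathcal X^n$ and $p\in\{1,2\}$, define
$$B_p(a)=\Big\{h\in\mathbb B:\ \sum_{t=1}^n\Big|\frac{\langle a_t,h\rangle}{\rho(a_t)}\Big|^p\le1\Big\},\qquad c_p(\theta,a)=\max_{h\in B_p(a)}\sum_{t=1}^n\Delta_{\theta+h}(a_t).$$
The set $B_p(a)$ describes the changes of parameter that playing $a$ may fail to detect. Thus $c_p(\theta,a)$ is the regret that $a$ certifies when the observations agree with $\theta$. The *certificate value* of the problem is
$$C_p=\max_{1\le n\le T}\ \max_{\theta\in\mathbb B}\ \min_{a\in\mathcal X^n}c_p(\theta,a).\tag{2}$$
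This definition involves neither policies nor probability. Since $B_1(a)\subset B_2(a)$, we have $C_1\le C_2$.

**Theorem 1 (Stationary Noise).** *For every action set and noise function,*
$$\max\{R^{\rm ran}_{\rm st},\ 0.3\,C_1\}\ \le\ R^{\rm det}_{\rm st}\ \le\ R^{\rm ran}_{\rm st}+O\big(L^{5/2}(C_1+1)\big).$$

Hence, up to logarithmic factors, randomization helps exactly when $C_1$ exceeds the randomized regret. For general noise we use the larger value $C_2$.

**Theorem 2 (General Noise).** *For every action set and noise function, $R^{\rm det}=O(L^2(C_2+1))$.*

The following lemma explains the exponent $p=1$.

**Lemma 3.** *Let $\theta\in\mathbb B$, $a\in\mathcal X^n$ and $h\in B_1(a)$. There is a stationary noise such that, under the parameter $(\theta+h)/2$, playing $a$ returns exactly the values $\langle a_t,\theta/2\rangle$, $t\le n$, with probability at least $e^{-1/2}$.*

*Proof.* For $x$ occurring in $a$, let $o_x=-\langle x,h\rangle/2$, so that $|o_x|\le\rho(x)/2$. Let its noise be $o_x$ with probability $\rho(x)/(\rho(x)+|o_x|)$, and $-\rho(x)\operatorname{sign}(o_x)$ otherwise. This variable is centered and lies in an interval of length $2\rho(x)$, so (1) holds by Hoeffding's lemma. Other actions get no noise. All $n$ draws equal their offsets with probability
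$$\prod_t\big(1+|o_{a_t}|/\rho(a_t)\big)^{-1}\ge e^{-1/2}.\qquad\square$$

*Proof of the lower bound in Theorem 1.* Let $n$ and $\theta$ attain (2). Given a deterministic policy, let $a$ be its first $n$ actions on noise-free observations of $\theta/2$, and let $h$ attain $c_1(\theta,a)$. In the environment of Lemma 3 the policy plays $a$ with probability at least $e^{-1/2}$. It then has regret at least $c_1(\theta,a)/2\ge C_1/2$. The bound by $R^{\rm ran}_{\rm st}$ is immediate. $\square$

We outline the upper bounds and give the details in Appendix B. The policy works in phases. It plays a certificate for a scaled copy of its current estimate several times, and uses the data to halve its error. For $p=2$, weighted least squares achieves this.

For $p=1$ there are two cases. If all repetitions return the same values, then the errors are small in $\ell_1$ and the phase succeeds. Otherwise the disagreement yields a fair random bit. After $O(L)$ such bits, the policy can imitate an optimal randomized policy.

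## 4 A Lower Bound for Deterministic Policies

The next result holds with the weaker noise class for the lower bound and the stronger one for the upper bound. It therefore gives a separation in both models.

**Theorem 4.** *Let $d,T\ge2$ and $r\ge1$, and put $D=\min\{r\sqrt d,d,T\}$. There is a problem with $d+2$ actions in $\mathbb R^d$ and $\kappa\le2\sqrt d\max\{1,T/d\}$ such that*
$$R^{\rm ran}=O(r\log T)\qquad\text{and}\qquad R^{\rm det}_{\rm st}\ge D/15.$$

For $r=1$ and $d=T^2$, the randomized regret is logarithmic and the deterministic regret is linear.

*Proof.* **Construction.** Put
$$n=\min\{d,T\},\qquad v=D/\sqrt n,\qquad \sigma=v/\sqrt d,\qquad \eta=1/(2vT).$$
Then $1\le v\le\sqrt n$ and $\sigma\sqrt n\le r$. Let $e=\mathbf 1/\sqrt d$ and $u_i=e_i-\mathbf 1/d$. There are two *targets* $\pm e$ with $\rho=D$, and $d$ *probes* $\eta(e+vu_i)$ with $\rho=\eta\sigma n/T$. Each probe has norm at most $2\eta v=1/T$, which gives the bound on $\kappa$.

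**Deterministic policies.** Let $a$ be any sequence of length $n'=\lfloor n/2\rfloor$. Choose a set $S$ of $n'$ indices containing all probes in $a$. Define $z_i=-1$ on $S$ and $z_i=n'/(d-n')$ elsewhere. Then $z\perp e$ and $\|z\|^2\le2n'\le n$. Set
$$h=c\,(e+z/v),\qquad c=v/\sqrt{2n}.\tag{3}$$
We have $\|h\|^2\le(v^2+n)/(2n)\le1$. For $i\in S$ we have $\langle e+vu_i,h\rangle=c(1+z_i)=0$. The targets contribute at most $n'c/D\le1$ to the sum defining $B_1(a)$. Hence $\pm h\in B_1(a)$.

Since $\Delta_h(x)+\Delta_{-h}(x)\ge2c$ for every $x$, and $n'\ge n/3$, we get $C_1\ge n'c\ge D/(3\sqrt2)$. Theorem 1 gives $R^{\rm det}_{\rm st}\ge D/15$.

**A randomized policy.** Let $\theta_0=\langle e,\theta\rangle$. We have $\sum_iu_i=0$ and $\sum_i\langle u_i,\theta\rangle^2\le1$. For a uniformly drawn probe, $y/\eta$ therefore has conditional mean $\theta_0$ and conditional variance at most $2\sigma^2$.

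Let $k=\lceil8\log T\rceil$ and $\epsilon_j=4\sigma2^{-j}$. The policy runs in stages $j=0,1,\dots$

- While $4^j<d$, it draws $k$ groups of $4^j$ random probes and computes the median $m_j$ of the group means of $y/\eta$. If $|m_j|>\epsilon_j$, it commits to $\operatorname{sign}(m_j)\,e$.
- At the first $j$ with $4^j\ge d$, it plays every probe once and commits according to the sign of the average.

By Lemma 13, with probability at least $1-1/T$ all medians satisfy $|m_j-\theta_0|\le\epsilon_j$. The complement contributes at most $2$ to the expected regret. On this event, a commitment based on a median is correct and costs at most $1/T$ per round. Stage $j\ge1$ is entered only if $|\theta_0|\le2\epsilon_{j-1}$. So the number of probes is $O(k)\min\{1+\sigma^2/\theta_0^2,\,n\}$. Each costs at most $|\theta_0|+2/T$, for a total of $O(k(1+\sigma\sqrt n))=O(r\log T)$.

The last stage is followed by further rounds only if $T>d$, in which case $n=d$. Its average of $y/\eta$ is $\theta_0+\zeta$ with $\mathbb E\zeta^2\le\sigma^2d/T^2$. A wrong sign implies $|\theta_0|\le|\zeta|$, so it adds at most $2T\,\mathbb E|\zeta|\le2\sigma\sqrt d\le2r$ to the expected regret. $\square$

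## 5 The Largest Gain from Randomization

We now show that no action set and noise function give a substantially larger gap.

**Theorem 5.** *For every action set and noise function,*
$$R^{\rm det}\le O(L^{9/2})\cdot\min\big\{\sqrt d\,G,\ \ \kappa\,G,\ \ G+\gamma_T\big\}.$$

If $R^{\rm ran}=\tilde O(r)$ with $1\le r\le d$, this and the trivial bound $2T$ give $R^{\rm det}=\tilde O(\min\{r\sqrt d,d,T\})$, which matches Theorem 4. If $R^{\rm ran}\ge d$, the gain is at most polylogarithmic.

Each of the three terms is attained up to logarithmic factors. Take $T=d$ in Theorem 4, with $r=1$ for the first two and $r=\sqrt d$ for the third.

The second term clarifies a condition of Kirschner and Krause. With identity regularization, their information function $I^{\rm F}$ equals $\log(1+\|x\|^2/\rho(x)^2)$ in the first round. Requiring $I^{\rm F}_t\le1$ in all rounds thus forces $\kappa=O(1)$, which rules out more than a polylogarithmic gain from randomization.

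By Theorem 2, it suffices to turn a good randomized policy into cheap certificates. We do this in Appendix C. For the last two terms, we round the policy's expected action counts to integers. Rounding is expensive for very quiet actions, because a tiny expected count already carries much information.

The first term needs a different argument. We run $O(\log K)$ copies of the policy on a Gaussian perturbation of the parameter, scaled by about $d^{-1/2}$. Most copies succeed with very high probability. This forces the posterior to shrink in all relevant directions at once, and iterating gives a certificate.

## 6 Consequences for Information Directed Sampling

Let $\Delta_t^+\ge0$ be a gap estimate and $I_t\ge0$ an information function, both computed from the history and extended linearly to distributions. IDS minimizes $\Psi_t^+(\mu)=\Delta_t^+(\mu)^2/I_t(\mu)$, and DIDS minimizes it over single actions. For positive $\Delta_t^+$, taking $I_t$ to be the indicator of one action makes DIDS play that action.

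Guarantees in this framework come from upper bounds on the left side of the Cauchy-Schwarz inequality
$$\sqrt{\sum_t\Psi_t^+(\mu_t)\cdot\sum_tI_t(\mu_t)}\ \ge\ \sum_t\Delta_t^+(\mu_t).$$
A lower bound on the right side therefore applies to every information function.

**Corollary 6.**

1. *On the problem of Theorem 4, DIDS has worst-case expected regret at least $D/15$, for every choice of $I_t$ and $\Delta_t^+$.*
2. *Consider any problem. Suppose that for every policy, parameter and stationary noise, $\Delta_\theta\le\Delta_t^+$ holds for all $t$ with probability at least $1/2$. Then there is a noise-free instance on which every policy, randomized or not, has $\sum_t\Delta_t^+(x_t)\ge C_1/2$.*
3. *On the problem of Theorem 4, let $\hat f_t\pm\beta_t\sigma_t$ be the least squares band, where $\beta_t\ge1$ and $\sigma_t(x)=\|x\|_{W(x_1,\dots,x_{t-1})^{-1}}$. Let $\Delta_t^+(x)$ be the largest upper limit minus the lower limit at $x$. For every policy, parameter and noise, $\sum_t\min_x\Delta_t^+(x)\ge D/6-1$ whenever the band is valid.*

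*Proof.* The first claim follows from Theorem 4.

For the second, let $n$ and $\theta$ attain (2), and use the parameter $\theta/2$. Let $a$ be any possible sequence of the first $n$ actions, and let $h$ attain $c_1(\theta,a)$. In the environment of Lemma 3, the policy that always plays $a$ produces the same history with probability above $1/2$. On this history, the estimates must therefore be valid for $(\theta+h)/2$. Hence $\sum_t\Delta_t^+(a_t)\ge c_1(\theta,a)/2\ge C_1/2$.

For the third, take $h$ from (3) for the first $n'$ actions played. It lies in $B_2(a)$, so $\|h\|_{W(a)}\le\sqrt2$ and $\sigma_t(e)\ge c/\sqrt2$ for $t\le n'$. A target has $\Delta_t^+\ge2\sigma_t(e)$. One of the targets has upper limit at least $\sigma_t(e)$, and each probe has lower limit at most $1/T$. So $\min_x\Delta_t^+(x)\ge c/\sqrt2-1/T$, and we sum over $t\le n'$. $\square$

The third claim includes Gaussian noise and $\beta_t=1$. Sharper concentration inequalities for least squares cannot remove it.

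## 7 Conclusion and Future Work

With heteroscedastic noise, randomization can reduce the minimax regret by a factor $\sqrt d$, and by no more, up to logarithmic factors. Certifying this gain requires confidence bounds that use how the actions were sampled. The lower bound on the actual regret relies on $\rho$ being only a bound on the noise, as it is in (1).

Three questions remain. We do not know whether the upper bound of Theorem 1 extends to all noise satisfying (1), since such noise can react to the extracted bits. Our upper bounds lose powers of $\log K$, so the largest gap for exponentially many actions is open. Finally, our deterministic policies solve (2), and we make no claim that they are computationally efficient.

## References

- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
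- D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
- A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.
- Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- S. Hanneke and L. Yang. Bandit learnability can be undecidable. *COLT*, 2023.
- W. Hoeffding and G. Simons. Unbiased coin tossing with a biased coin. *Annals of Mathematical Statistics*, 1970.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.
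- J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision making. *JMLR*, 2023.
- D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- P. Mathé. Random approximation of Sobolev embeddings. *Journal of Complexity*, 1991.
- J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 1951.
- I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.
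- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## Appendix A. Properties of Certificates

Let $\bar a$ be the average of the actions in $a$, and let $\|v\|_{a,p}=\max_{h\in B_p(a)}\langle v,h\rangle$. The set $B_2(a)$ lies between the $W(a)$-balls of radius $1$ and $\sqrt2$. Hence
$$\|v\|_{W(a)^{-1}}\le\|v\|_{a,2}\le\sqrt2\,\|v\|_{W(a)^{-1}}.\tag{4}$$

**Lemma 7.** *Let $a\in\mathcal X^n$ and $\theta,\theta',h,u\in\mathbb R^d$. The following conclusions hold for all $x,z\in\mathcal X$.*

(a) *If $c_p(\theta,a)\le C$, then $\sum_t\Delta_\theta(a_t)\le C$ and $\|x-\bar a\|_{a,p}\le\Delta_\theta(x)+C/n$.*

(b) *If $a$ has regret at most $A$ under both $\theta+h$ and $\theta-h$, then $\langle x-z,h\rangle\le\Delta_\theta(x)+\Delta_\theta(z)+2A/n$.*

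(c) *If $|\langle x-u,\theta'-\theta\rangle|\le(\Delta_\theta(x)+\epsilon)/4$ for every action $x$, then $|\Delta_{\theta'}(x)-\Delta_\theta(x)|\le\Delta_\theta(x)/4+\epsilon/2$.*

*Proof.* We use $\sum_t\Delta_\theta(a_t)=n\max_x\langle x-\bar a,\theta\rangle$ and $\langle\bar a-x,\theta\rangle\le\Delta_\theta(x)$.

For (a), take $h=0$, and then rearrange $\langle x-\bar a,\theta+h\rangle\le C/n$ for general $h\in B_p(a)$. For (b), add $\langle x-\bar a,\theta+h\rangle\le A/n$ and $\langle z-\bar a,\theta-h\rangle\le A/n$.

For (c), let $q(x)=\langle x-u,\theta'-\theta\rangle$. Then
$$\Delta_{\theta'}(x)-\Delta_\theta(x)=-q(x)+\max_z\big(q(z)-\Delta_\theta(z)\big),$$
and the maximum lies in $[-\epsilon/4,\epsilon/4]$. $\square$

Let $x^*$ be a fixed optimal action for $\theta$. We call a sequence $a$ of any length a *$(\theta,\epsilon)$-design* for $p$ if
$$\|x-x^*\|_{a,p}\le\Delta_\theta(x)+\epsilon\qquad\text{for all }x.$$
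The *price* of a sequence is $\sum_t(\Delta_\theta(a_t)+\epsilon)$.

**Lemma 8.** *If for all $\theta\in\mathbb B$ and $\epsilon\in[C/T,2]$ there is a $(\theta,\epsilon)$-design for $p$ of price at most $C$, then $C_p\le4C$.*

*Proof.* Fix $\theta$ and $n\le T$, and put $\epsilon=C/n$. If $\epsilon>2$, every sequence has $c_p\le4n\le2C$. Otherwise the design has length at most $n$. Pad it with $x^*$, which only shrinks $B_p(a)$. For $h\in B_p(a)$,
$$\Delta_{\theta+h}(a_t)=\max_x\langle x-x^*,\theta+h\rangle+\langle x^*-a_t,\theta+h\rangle\le2\Delta_\theta(a_t)+2\epsilon.$$
The sum over $t\le n$ is at most $4C$. $\square$

For example, playing each $x$ exactly $\lceil2\rho(x)/(\Delta_\theta(x)+\epsilon)\rceil$ times is a design for $p=1$. So $C_1\le\sum_x(8\rho(x)+16)$ at every horizon. By Theorem 1, $R^{\rm det}_{\rm st}-R^{\rm ran}_{\rm st}$ grows at most like $\log^{5/2}T$ on any fixed problem.

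## Appendix B. Proof of the Upper Bounds in Theorems 1 and 2

All ties are broken by fixed measurable rules.

**Step 1) The phases.** Put $C=C_p+1$. Call $\hat\theta\in\mathbb B$ *$\epsilon$-accurate* if
$$|\Delta_{\hat\theta}(x)-\Delta_\theta(x)|\le\Delta_\theta(x)/4+\epsilon\qquad\text{for all }x.$$
This implies $\Delta_\theta\le\frac43(\Delta_{\hat\theta}+\epsilon)$ and $\Delta_{\hat\theta}\le\frac54\Delta_\theta+\epsilon$. We start from $\hat\theta=0$, which is $2$-accurate.

Given an $\epsilon$-accurate $\hat\theta$, let $n=\lceil64C/\epsilon\rceil$. If $n>T$, play an optimal action for $\hat\theta$ until the end. This costs at most $\frac43T\epsilon=O(C)$.

Otherwise choose $a\in\mathcal X^n$ with $c_p(\hat\theta/32,a)\le C$, and write $w(x)=\|x-\bar a\|_{a,p}$. By Lemma 7(a), one pass through $a$ costs at most $\frac43(32C+n\epsilon)=O(C)$, and
$$4w(x)\le\Delta_{\hat\theta}(x)/8+\epsilon/16\le(\Delta_\theta(x)+\epsilon)/4.$$
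By Lemma 7(c), any $\theta'\in\mathbb B$ with
$$|\langle x-\bar a,\theta'-\theta\rangle|\le4w(x)\qquad\text{for all }x\tag{5}$$
is $\epsilon/2$-accurate. The next phase starts from $\theta'$ and $\epsilon/2$. There are $O(\log T)$ phases.

**Step 2) Estimation for $p=2$.** Make $m=\lceil2\log(2KT^2)\rceil$ passes, and let $\bar y_t$ be the average observation at position $t$. With $W=W(a)$, put
$$\tilde\theta=W^{-1}\sum_ta_t\bar y_t/\rho(a_t)^2.$$
For any $v$, the error $\langle v,\tilde\theta-\theta\rangle$ is the sum of a bias $-v^\top W^{-1}\theta$ and a noise term. The bias has absolute value at most $\|v\|_{W^{-1}}$. The noise term has coefficients fixed at the start of the phase, so by (1) it is subgaussian with variance proxy $\|v\|^2_{W^{-1}}/m$.

By (4) and a union bound, with probability at least $1-T^{-2}$ we have $|\langle x-\bar a,\tilde\theta-\theta\rangle|\le2w(x)$ for all $x$. Choose $\theta'\in\mathbb B$ satisfying these inequalities in place of $\theta$, or $\theta'=0$ if there is none. On this event (5) holds.

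The probability that any phase fails is at most $1/T$, which contributes at most $2$ to the expected regret. The total is $O(mC\log T)$, and Theorem 2 follows.

**Step 3) Estimation for $p=1$ when the passes agree.** From now on the noise is stationary. Let $\tau=3+\sqrt{2\log T}$, and let $m$ be the smallest power of two with $m-1\ge4\tau\log T$. An *attempt* consists of $m$ passes through $a$. Given the past, it returns i.i.d. vectors $Y_1,\dots,Y_m\in\mathbb R^n$.

If they all equal $y$, choose $\theta'\in\mathbb B$ to minimize the residual $\sum_t|y_t-\langle a_t,\theta'\rangle|/\rho(a_t)$. If the true parameter has residual at most $1$, then $(\theta'-\theta)/2\in B_1(a)$ and (5) holds.

We bound the probability that the passes agree although the true residual exceeds $1$. Let $\xi$ be centered and $1$-subgaussian, with an atom of mass $q$ at $z\ge0$. Then
$$0=\mathbb E\xi\ge qz-(1-q)\tau-\mathbb E(-\xi-\tau)_+,\qquad \mathbb E(-\xi-\tau)_+\le\frac{e^{-\tau^2/2}}{\tau}\le\frac1{T\tau}.$$
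By symmetry, an atom at any $z$ therefore has mass at most $(1+1/(T\tau^2))/(1+|z|/\tau)$.

Condition on a first pass whose residual exceeds $1$, and multiply over the $n\le T$ positions. Each further pass reproduces it with probability at most
$$\frac{e^{1/\tau^2}}{1+1/\tau}\le e^{-1/(2\tau)},$$
where we used $\tau\ge3$. All $m-1$ passes do so with probability at most $T^{-2}$.

**Step 4) A fair bit when the passes disagree.** Among the dyadic blocks of $\{1,\dots,m\}$ on which $(Y_i)$ is not constant, take the leftmost one of smallest length. Its two halves are constant and have different values. Output $1$ if the left value is lexicographically smaller, and $0$ otherwise.

Swapping the halves preserves the joint law and the choice of block, and it flips the output. So the bit is fair, given the past and the disagreement. After recording the bit, the policy makes a new attempt in the same phase.

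**Step 5) Few bits suffice.**

**Lemma 9.** *There are deterministic policies $\pi_\omega$, $\omega\in\{0,1\}^b$, with $b=O(L)$, whose average expected regret is at most $R^{\rm ran}_{\rm st}+O(1)$ in every stationary environment.*

*Proof.* Let $\pi$ have worst-case regret at most $R^{\rm ran}_{\rm st}+1$, and let $\alpha=1/T$. We first make the observations discrete. After observing $y$ at $x$, put $z=y/\rho(x)$. Round $(1-\alpha)z$ at random and without bias to a neighboring point of $\alpha\mathbb Z$, and give $\pi$ the result multiplied by $\rho(x)$.

Then $\pi$ faces the parameter $(1-\alpha)\theta$ and stationary noise with variance proxy $((1-\alpha)^2+\alpha^2/4)\rho(x)^2\le\rho(x)^2$. As the regret never exceeds $2T$, the expected regret under $\theta$ is at most $R^{\rm ran}_{\rm st}+3$.

Next replace $z$ by $T^{-3}\lfloor T^3z\rfloor$ before rounding. This changes the law of each rounded value by at most $T^{-2}$ in total variation, and the expected regret by at most $2$. The new policy sees only the integers $\lfloor T^3z\rfloor$. Drawing its action in advance for each of the countably many histories expresses it as a mixture of deterministic policies that see only these integers.

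Partition the stationary environments into cells by recording the following for each action:

- its gap, to precision $1/T$;
- the number $\lfloor\langle x,\theta\rangle/\rho(x)\rfloor$, which takes $O(\kappa)$ values and determines a window of $J=O(T^4)$ integers that contains the observed integer with probability at least $1-T^{-2}$;
- the probability of each integer in this window, to precision $T^{-2}/J$.

The logarithm of the number of cells is $O(KT^4L)$. Within a cell, the laws of each action's integer observation differ by $O(T^{-2})$ in total variation. The expected regret of each deterministic policy in the mixture therefore varies by $O(1)$ within a cell.

Fix one environment in each cell and sample $2^b$ policies from the mixture. By Hoeffding's inequality, their average expected regret in a fixed environment exceeds its mean by $1$ with probability at most $\exp(-2^b/(2T^2))$. A union bound over the cells succeeds with $2^b=O(KT^6L)$. $\square$

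**Step 6) Completing the proof.** Run the phases with $p=1$. If $b$ bits $\omega$ are ever collected, start $\pi_\omega$ from an empty history and follow it to the end. This policy is deterministic.

Before the switch there are at most $b+O(\log T)$ attempts. Except with probability $1/T$, none has the failure bounded in Step 3, and then each costs $O(mC)$. The expected regret before the switch is thus $O(L^{5/2}C)$.

Fix $\omega$, and let $i$ be the current number of bits. By Step 4, the process
$$2^i\,\mathbf 1\{\text{the bits so far agree with }\omega\}$$
is a martingale over the attempts. So the policy switches to $\pi_\omega$ with probability at most $2^{-b}$. Later noise is independent of the past and gaps are nonnegative. By Lemma 9, the expected regret after the switch is at most $R^{\rm ran}_{\rm st}+O(1)$. $\square$

## Appendix C. Proof of Theorem 5

Fix a policy $\pi$ whose expected regret under Gaussian noise is at most $G$ for every parameter in $\mathbb B$. We construct designs for $p=2$ and apply Lemma 8.

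**Step 1) Fractional designs.**

**Lemma 10.** *For $\theta\in\mathbb B$ and $n\le T$ there are weights $\mu_x\ge0$ with sum $n$ such that, for $V=I+\sum_x\mu_xM_x$,*
$$\sum_x\mu_x\Delta_\theta(x)\le2G,\qquad\|x-x^*\|_{V^{-1}}\le\Delta_\theta(x)+20G/n\quad\text{for all }x.$$

*Proof.* Let $\mu_x$ be the expected number of plays of $x$ in the first $n$ rounds of $\pi$ under $\theta/2$. This gives the first claim.

Let $\|h\|_V\le1/2$, so that $\theta/2\pm h\in\mathbb B$. The Kullback-Leibler divergence between the laws of these rounds under $\theta/2$ and under $\theta/2\pm h$ is $\frac12\sum_x\mu_xh^\top M_xh\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

For either sign, the regret for $\theta/2\pm h$ exceeds $5G$ with probability at most $1/5$ under that parameter, hence at most $0.45$ under $\theta/2$. So some sequence has regret at most $5G$ for both signs. Lemma 7(b) gives $\langle x-x^*,h\rangle\le\Delta_\theta(x)/2+10G/n$. Maximize over $h$. $\square$

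**Step 2) Rounding.** Let $\lambda\ge1$ and $40\lambda G/T\le\epsilon\le2$. Apply Lemma 10 to $\theta/(2\lambda)$ with $n=\lceil40\lambda G/\epsilon\rceil$. This gives
$$\sum_x\mu_x(\Delta_\theta(x)+\epsilon)\le46\lambda G,\qquad2\lambda\|x-x^*\|_{V^{-1}}\le\Delta_\theta(x)+\epsilon.\tag{6}$$

Suppose that $W_0\succeq I$ and $W_0\succeq M_x$ for all $x$. Let $U=W_0+\sum_x\mu_xM_x\succeq V$ and $\Lambda=\lceil8\log(4d)\rceil$. Draw $\Lambda n$ actions $a_t$ independently from $\mu/n$. Apply Lemma 12 to the matrices $U^{-1/2}M_{a_t}U^{-1/2}$ together with $\Lambda$ copies of $U^{-1/2}W_0U^{-1/2}$. With probability at least $3/4$, we get $\Lambda W_0+\sum_tM_{a_t}\succeq\Lambda U/2$.

By Markov's inequality, the price is at most $92\Lambda\lambda G$ with probability at least $1/2$. So some sequence of at most this price satisfies
$$W_0+\sum_tM_{a_t}\succeq V/2.\tag{7}$$

First take $\lambda=\kappa$ and $W_0=\kappa^2I$. Then $W(a)\succeq V/(2\kappa^2)$, so $a$ is a design by (4) and (6). Lemma 8 gives $C_2=O(L\kappa G)$.

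Next take $\lambda=1$. Build a sequence $a^0$ by appending an action with $\|x\|_{W(a^0)^{-1}}>\rho(x)$ as long as one exists. Each step at least doubles $\det W(a^0)$.

If the length reaches $T$, then $\gamma_T\ge T\log2$ and $C_2\le4T=O(\gamma_T)$. Otherwise the length is at most $\gamma_T/\log2$, and $W_0=W(a^0)$ dominates every $M_x$. By (4), (6) and (7), the concatenation of $a^0$ and $a$ is a design. Each action of $a^0$ has price at most $4$, so $C_2=O(LG+\gamma_T)$.

**Step 3) Designs from a Gaussian prior.** Put
$$s=4\sqrt{2\log(16K)},\qquad k=\lceil288s^2\rceil+40,\qquad\alpha=\frac1{1+\sqrt d+\sqrt k},\qquad A=\frac{12G}{\alpha}.$$

**Lemma 11.** *Let $\theta\in\mathbb B$ and $A/T\le\epsilon\le2s$. Suppose that $W\succeq I$ satisfies*
$$s\,\|x-x^*\|_{W^{-1}}\le\Delta_\theta(x)+\epsilon\qquad\text{for all }x.\tag{8}$$
*Then there is a sequence $a$ of price at most $7kA$ such that $W'=W+\sum_tM_{a_t}$ satisfies (8) with $\epsilon/2$ in place of $\epsilon$.*

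*Proof.* Let $n=\lceil A/\epsilon\rceil\le T$. Since $\epsilon\le2s\le A$, we have $n\epsilon\le2A$.

Draw $g\sim\mathcal N(0,W^{-1})$. Run $k$ independent copies of $\pi$ with parameter $\alpha(\theta+g)$ and Gaussian noise. Stop each run after $n$ rounds, or earlier once its sum of gaps $\Delta_\theta$ exceeds $4A$. Each run has price at most $4A+2+2A\le7A$. Let $a$ be the concatenation of all runs.

The rules for choosing actions and for stopping depend on $g$ only through the observations. The posterior $\nu$ of $g$ is therefore Gaussian, with precision
$$P=W+\alpha^2\sum_tM_{a_t}\preceq W'.$$

Call a run *bad* for a vector $g'$ if its regret under $\theta+g'$ exceeds $A$. Let $F$ be the data-dependent set of vectors for which at least $k/3$ runs are bad.

If $\|g\|\le\sqrt d+\sqrt k$, then $\alpha(\theta+g)\in\mathbb B$. Given such a $g$, the runs are independent, and each is bad for $g$ with probability at most $G/(\alpha A)=1/12$. Hoeffding's inequality and Gaussian concentration of $\|g\|$ give
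$$\mathbb P(g\in F)\le e^{-k/8}+e^{-k/2}\le2e^{-k/8}.$$

Let $E$ be the set of $g'$ with $|\langle x-x^*,g'\rangle|\le(\Delta_\theta(x)+\epsilon)/4$ for all $x$. By (8), $\mathbb P(g\notin E)\le2Ke^{-s^2/32}=1/8$. By Markov's inequality, there is an outcome of the runs with
$$\nu(E)\ge1/2\qquad\text{and}\qquad\nu(F)\le4e^{-k/8}.$$

Fix this outcome, and let $\|h\|_P\le6s$. The density of $\nu$ shifted by $h$, relative to $\nu$, has second moment $e^{\|h\|_P^2}$. By Cauchy-Schwarz,
$$\nu\{g':g'+h\in F\}\le\sqrt{\nu(F)\,e^{36s^2}}\le2e^{-5/2}<1/6.$$
The same holds for $-h$ and for $0$. Hence there is $g'\in E$ such that none of $g'$, $g'+h$ and $g'-h$ lies in $F$. Each of the three has fewer than $k/3$ bad runs, so some run is bad for none of them.

By Lemma 7(c), $|\Delta_{\theta+g'}-\Delta_\theta|\le\Delta_\theta/4+\epsilon/2$. The regret of this run under $\theta$ is thus at most $\frac43(A+n\epsilon/2)<4A$, so the run has full length $n$. Lemma 7(b), applied at $\theta+g'$, gives
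$$\langle x-x^*,h\rangle\le\Delta_{\theta+g'}(x)+\Delta_{\theta+g'}(x^*)+2\epsilon\le\tfrac54\Delta_\theta(x)+3\epsilon.$$
Maximizing over $h$ yields $6s\|x-x^*\|_{P^{-1}}\le\frac54\Delta_\theta(x)+3\epsilon$. The claim follows from $P\preceq W'$. $\square$

**Step 4) Completing the proof.** The matrix $W=I$ satisfies (8) with accuracy $2s$. Given a target $\epsilon\in[A/T,2]$, apply Lemma 11 until the accuracy is at most $\epsilon$. This takes $O(\log T)$ steps. By (4) and $s\ge\sqrt2$, the concatenated sequences form a $(\theta,\epsilon)$-design of price $O(kA\log T)$. Lemma 8 gives $C_2=O(L^{5/2}\sqrt d\,G)$.

Together with Step 2,
$$C_2=O(L^{5/2})\min\{\sqrt d\,G,\ \kappa G,\ G+\gamma_T\}.$$
Theorem 5 now follows from Theorem 2. $\square$

## Appendix D. Useful Inequalities

**Lemma 12 (Matrix Chernoff; from Tropp, 2012, Theorem 1.1).** *Let $Z_i$ be finitely many independent $d\times d$ matrices with $0\preceq Z_i\preceq I$ and $\sum_i\mathbb EZ_i=\Lambda I$. Then $\mathbb P\big(\lambda_{\min}(\sum_iZ_i)\le\Lambda/2\big)\le d\,e^{-\Lambda/8}$.*

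The last lemma is the standard median-of-means bound, stated for adapted sequences.

**Lemma 13.** *Let $Z_1,\dots,Z_{kN}$ be adapted, with conditional mean $\mu$ and conditional variance at most $s^2$. Split them into $k$ consecutive groups of size $N$. With probability at least $1-e^{-k/4}$, the median of the group means is within $s\sqrt{8/N}$ of $\mu$.*

*Proof.* By Chebyshev's inequality, each group mean misses this interval with conditional probability at most $1/8$. By the Azuma-Hoeffding inequality, at least half of the groups miss it with probability at most $e^{-2k(3/8)^2}\le e^{-k/4}$. $\square$
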